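# Total Variation Wavelet Inpainting in Almost Linear Time with Square-Root Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total variation (TV) wavelet inpainting restores an image from a subset of its wavelet coefficients. The first-order methods used for it have worst-case guarantees of order $1/\varepsilon$ iterations or worse. For high accuracy, the best bound we know of for local linear programs on a grid of $N$ pixels is of order $N^{3/2}$. We improve both exponents. For every fixed $\kappa>0$ and every loss pattern, a randomized algorithm solves the noisy and the noiseless model within a factor $1+\varepsilon$ in
$$O\big(N^{1+\kappa}\min\{\varepsilon^{-1/2},N^{1/4}\}\log^C(N/\varepsilon)\big)$$
operations. This holds for periodic images and full-depth transforms under a localization and stability assumption, which we verify for the Haar and the biorthogonal Daubechies 7-9 wavelets. Operations are counted in exact real arithmetic, and fast matrix multiplication is used.

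The algorithm first freezes the coefficients that straddle a random dissection of the image, which leaves separators of size about $1/\varepsilon$. It then applies a new interior point method. Given a box-constrained linear program, an interior point, and a dissection of bounded height with fronts of size at most $d$, this method costs about $\sqrt d$ passes over the frontal matrices.

**Key words.** total variation, wavelet, inpainting, nested dissection, interior point method.

## 1 Introduction

### 1.1 Total Variation Wavelet Inpainting

When an image is transmitted through its wavelet coefficients, as in JPEG2000, some coefficients may fail to arrive. Let $u\in\mathbb R^N$ be a periodic $n\times n$ image with $n=2^J$. Let $A$ be the wavelet transform, $S$ the matrix that selects the received coefficients, and $f$ the received data. Chan, Shen and Zhou [7] restore $u$ by one of two models.

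- Model I (noisy data, $\alpha>0$):
$$\min_u\ \alpha\,TV(u)+\tfrac12\|SAu-f\|^2. \tag{1}$$
- Model II (noiseless data):
$$\min_u\ TV(u)\quad\text{subject to } SAu=f. \tag{2}$$

Here $TV(u)=\sum_i\|D_iu\|$, where $D_iu\in\mathbb R^2$ is the forward difference gradient at pixel $i$ and $\|\cdot\|$ is the Euclidean norm. We write $\psi_\lambda$ for the columns of $A^{-1}$ and $\tilde\psi_\lambda$ for the rows of $A$. Orthogonality is not required. We use the following assumption, with a constant $\Gamma$ independent of $N$.

**Assumption (W).** The vector $\psi_0$ is constant. Every $\lambda\ne0$ has a level $j\in\{1,\dots,J\}$ and a periodic square $Q_\lambda$, of side between $2^j$ and $\Gamma2^j$, containing the supports of $\psi_\lambda$, $D\psi_\lambda$ and $\tilde\psi_\lambda$. Each pixel lies in at most $\Gamma$ squares of each level. Moreover, $\|\tilde\psi_\lambda\|\le\Gamma$ and $TV(\psi_\lambda)\le\Gamma$. The nonzero entries of the $\psi_\lambda$ are available.

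Our goal is to bound the work needed to solve (1) and (2) for an arbitrary $S$. Real arithmetic, comparisons, elementary functions and random samples have unit cost. Matrices of order $k$ can be multiplied, inverted and reduced to a column basis in $O(k^{5/2})$ operations [11, 19].

### 1.2 Related Algorithms

Models (1) and (2) have been treated by alternating direction methods [6] and by primal-dual methods [26, 27, 28]. Ye and Zhou [27] observed that no fast transform diagonalizes the least squares problems that couple $D$ with $SA$. They avoided these problems, and the non-orthogonality of the 7-9 wavelet, by running the primal-dual hybrid gradient method in the metric $A^TA$. This amounts to working in wavelet coordinates.

Without smoothness or strong convexity, the general guarantee for such a method is $O(1/\varepsilon)$ iterations [5], with a constant that depends on the resolution. For related grid and flow problems, preconditioning removes most or all of the dependence on the resolution [20, 24], but it does not lower the power of $1/\varepsilon$ below one.

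Interior point methods depend only logarithmically on $\varepsilon$. Goldfarb and Yin [16] combined them with nested dissection [15] for TV restoration. Dong, Lee and Ye [13] and Gu and Song [17] obtained fast algorithms for linear programs of small treewidth. The closest earlier result is that of Dong, Goranci, Li, Sachdeva and Ye [12]. They solve programs of size $m$ with separators of size $m^a$ in time $\tilde O(m+m^{1/2+2a})$, which is $\tilde O(N^{3/2})$ on a square grid. They describe this as a natural barrier for robust interior point methods, since each of the $\sqrt m$ iterations multiplies by a dense matrix on the top separator.

In this paper we keep the wavelet coordinates of [27] and exploit the small separators that the problem has in these coordinates. Under (W), and for every fixed $\kappa>0$, we solve (1) and (2) within a factor $1+\varepsilon$, with high probability, in
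$$O\big(N^{1+\kappa}\min\{\varepsilon^{-1/2},N^{1/4}\}\log^C(N/\varepsilon)\big) \tag{3}$$
operations, where $C$ is an absolute constant. The main tool is an interior point method that weights each constraint by its leverage on every separator above it. On a square grid, the top separator then has to be visited about $N^{1/4}$ times instead of $N^{1/2}$.

Several ideas are borrowed.

- The random dissection follows Arora [1], and the coefficient bound behind it is an elementary relative of the results in [9].
- Leverage score weights, and the $\sqrt{\text{rank}}$ iteration bound for a single front, are due to Lee and Sidford [22, 23].
- Centering with a hyperbolic cosine potential and inexact data comes from [22, 10, 4].
- Lazy low-rank updates go back to [25] and, for matrices, to [21]. We find them by randomized subspace iteration [18].

To our knowledge, the hierarchical weights, their centering scheme and the reduction of Section 2.1 are new.

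Section 2 describes the algorithms, Section 3 analyzes the interior point method, and Section 4 proves (3). Implied constants may depend on $\Gamma$, on $\kappa$ and on the tree height $h$. Exponents of logarithms do not.

## 2 Algorithms

### 2.1 Random Dissection

We take $z=Au$ as the unknown and set $\alpha=1$ in Model II. Define default values $z^0$ as follows. For a lost coefficient, $z^0_\lambda=0$. For a received one, $z^0_\lambda=f_\lambda$, except that in Model I we put $z_\lambda^0=0$ if $\lambda\neq0$ and $|f_\lambda|<2\Gamma\alpha$.

Fix a power of two $K\le n$. Translate the dyadic partitions of the image by one uniformly random vector, and call the translated squares *cells*. An index $\lambda$ of level $j$ is *cut* if $2^jK<n$ and $Q_\lambda$ is not contained in a cell of side $2^jK$. We fix $z_\lambda=z^0_\lambda$ for cut indices, for $\lambda=0$, and in Model II for received indices. The remaining indices are *free*.

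Next we linearize the norms by a variant of the construction in [2]. Let $\theta_l=2^{-l-1}\pi$. For $y\in\mathbb R^2$, let $\mathcal P(y,t)$ be the linear system
$$\varphi_0\ge|y_1|,\quad \chi_0\ge|y_2|,\quad \chi_l\ge|\chi_{l-1}\cos\theta_l-\varphi_{l-1}\sin\theta_l|\ \ (1\le l\le l_0),\quad t\ge\varphi_{l_0}+\chi_{l_0}$$
in the auxiliary variables $\varphi_0,\chi_0,\dots,\chi_{l_0}$. Here $\varphi_l$ abbreviates $\varphi_{l-1}\cos\theta_l+\chi_{l-1}\sin\theta_l$.

The vectors $(\varphi_l,\chi_l)$ are nonnegative and have nondecreasing norms. If the lower bounds are tight, their norms equal $\|y\|$ and their arguments lie in $[0,\theta_l]$. Hence
$$t\ge(1+\theta_{l_0})\|y\|\ \Longrightarrow\ \mathcal P(y,t)\text{ is solvable}\ \Longrightarrow\ t\ge\|y\|. \tag{4}$$

We minimize $\alpha\sum_it_i+\sum_\lambda t_\lambda$ subject to $\mathcal P(D_iA^{-1}z,t_i)$ for every pixel $i$, and
$$\mathcal P\big((z_\lambda-f_\lambda,\ t_\lambda-\tfrac12),\ t_\lambda+\tfrac12\big) \tag{5}$$
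for every free received $\lambda$. System (5) occurs only in Model I, and it implies $t_\lambda\ge\frac12(z_\lambda-f_\lambda)^2$.

### 2.2 Dissected Linear Programs

Consider a general program with $m$ rows,
$$\min_\xi\ c^T\xi\quad\text{subject to}\quad s:=G\xi-b\ge0. \tag{6}$$
A *dissection* is a rooted tree of height $h$ whose leaves partition the rows. We write $v'\le v$ if $v'$ lies in the subtree of $v$, and $v^+$ for the parent of $v$. Let $R_v$ be the set of rows below $v$.

A variable that occurs in $R_v$ belongs to the *interior* $I_v$ if it occurs nowhere else, and to the *boundary* $\partial v$ otherwise. The *front* $F_v$ of a leaf consists of all variables occurring in $R_v$. The front of any other node is the union of the boundaries of its children. The sets $F^\circ_{v'}=F_{v'}\setminus\partial v'$, for $v'\le v$, partition $I_v$.

Fix integers $d_v\ge\max\{1,|F_v|\}$ with $d_{v^+}\ge d_v$, and with $d_v\ge|R_v|$ at the leaves. Put
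$$M_v=\sum_{v'\le v}d_{v'}^2,\qquad M=M_{\rm root},\qquad d=d_{\rm root}.$$
Thus $M$ is the space taken by the frontal matrices.

**Assumption (L).** All entries of $G,b,c$ are bounded by $\Lambda\ge3$, and $G$ has no zero column. Every leaf contains the rows $\pm\xi_j\ge-\Lambda$ for each variable in its front. A point $\xi^\circ$ with $s^\circ=G\xi^\circ-b\ge1/\Lambda$ is given.

For a target accuracy $\varepsilon\le1$, put $L=\log(M\Lambda/\varepsilon)$. Products, quotients and functions of vectors are taken entrywise.

For $\eta\in\mathbb R^m$, let $H=\operatorname{diag}(e^\eta)G$. For $y\in\mathbb R^{F_v}$, let $X_vy$ be the shortest vector $(H\xi)_{R_v}$ obtained by extending $y$ to the interiors of the children of $v$. Put
$$\Sigma_v=X_v^TX_v,\qquad \Pi_v=X_v\Sigma_v^{-1}X_v^T.$$
Let $E_v:\mathbb R^{\partial v}\to\mathbb R^{F_v}$ be the extension of least $\Sigma_v$-norm, and let $\Sigma_v^\partial=E_v^T\Sigma_vE_v$ be the Schur complement on $\partial v$. For an internal node, with padding by zeros,
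$$\Sigma_v=\sum_{v'^+=v}\Sigma^\partial_{v'},\qquad (X_vy)_{R_{v'}}=X_{v'}E_{v'}\,y_{\partial v'}. \tag{7}$$

The weight of row $i$ is
$$\tau_i=M_{{\rm leaf}(i)}+\sum_{v:\,i\in R_v}M_v(\Pi_v)_{ii},\qquad q=\sqrt\tau\ge1. \tag{8}$$
The total weight $W=\sum_i\tau_i$ does not depend on $\eta$. Since $\sum_vM_v\le(h+1)M$, we have $m\le W\le(h+2)Md$.

To evaluate (8), define from the root downward
$$Y_v=E_v(Y_{v^+})_{\partial v}E_v^T+M_v\Sigma_v^{-1}, \tag{9}$$
where the first term is absent at the root and a set subscript denotes a principal submatrix. Induction with (7) gives
$$X_vY_vX_v^T=\sum_{a\ge v}M_a(\Pi_a)_{R_v}. \tag{10}$$
So $\tau_i=M_v+(X_vY_vX_v^T)_{ii}$ for the leaf $v$ containing $i$. All these matrices can be computed exactly in $O(\sum_vd_v^{5/2})=O(M\sqrt d)$ operations.

### 2.3 The Interior Point Algorithm

A *state* is a triple $(\eta,x,s)$ with $x,s>0$. Put $\hat x=e^{-\eta}x$ and $\hat s=e^\eta s$. The *residual* $r=(r_1,r_2)$ of the state is
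$$r_1=\log(\hat x/q)-\gamma\eta,\qquad r_2=\log(\hat s/q)+\gamma\eta. \tag{11}$$
A small residual gives $xs\approx\tau$. The terms with $\gamma$ supply the damping used in Lemma 3.5. The parameters are
$$\gamma=\frac1{C_0L},\qquad\rho=\frac\gamma{C_1},\qquad\beta=\frac{\log(32W)}\rho,\qquad\delta=\frac\gamma{C_2\beta},$$
where $C_0,C_1,C_2$ are large constants chosen in this order.

The basic procedure, *centering*, turns a state with $\|r\|_\infty\le2\rho$ into one with $\|r\|_\infty\le\rho$. It moves $\eta$ and $w=(\hat x+\hat s)/2$ along a piecewise linear path. The pair $(x,s)$ is determined by $(\eta,w)$ in one of two modes.

- In *frozen mode*, $s$ is constant and $\hat x=2w-\hat s$.
- In *free mode*, $s=G\xi-b$ and $\hat x=2w-\hat s$, where $\xi$ minimizes
$$\mathcal E(\xi)=\tfrac12\|e^\eta(G\xi-b)-2w\|^2+c'^T\xi$$
and $c'$ is the initial value of $G^Tx$. The optimality condition says that $G^Tx=c'$ throughout.

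In both modes $\dot x^T\dot s=0$.

The pair $(x,s)$ is not computed until the end. We store approximations $\bar\xi,\bar\Sigma_v,\bar Y_v$, which are exact initially. Put $\bar s=e^\eta(G\bar\xi-b)$ in free mode and $\bar s=\hat s$ in frozen mode, and let $\bar x=2w-\bar s$.

For each row we also store estimates $\tilde x,\tilde s,\tilde q,\tilde\eta$ of $\hat x,\hat s,q,\eta$. Let $\tilde r$ be (11) evaluated at the estimates, and let $\tilde g_l=\sinh(\beta\tilde r_l)/\tilde q$ for $l=1,2$. The velocities are
$$\dot\eta=\frac{\tilde g_1-\tilde g_2}{\tilde q},\qquad \dot w=-\tilde q\Big(\frac{\tilde g_1}{\tilde x}+\frac{\tilde g_2}{\tilde s}\Big)-\frac{\tilde x-\tilde s}2\,\dot\eta. \tag{12}$$

Let $\sigma=(\dot w^2+\tilde q^2\dot\eta^2)^{1/2}$. Each node $v$ has a *clock* that advances at the rate $\|\sigma_{R_v}\|/\sqrt{M_v}$. When it reaches $\delta$, we *refresh* the whole subtree of $v$ at the current $(\eta,w)$:

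1. From the leaves up to $v$, update $\bar\Sigma_{v'}$ by Lemma 3.2. The target is $X_{v'}^TX_{v'}$ at a leaf, and otherwise the sum of the Schur complements $\bar\Sigma^\partial$ of the children.
2. In free mode, use Lemma 3.3 to decrease $\mathcal E(\bar\xi)$ over the variables $I_v$ until it is within $\delta^2/2$ of its minimum over these variables.
3. From $v$ down to the leaves, update $\bar Y_{v'}$ by Lemma 3.2. The target is (9), formed with the stored $\bar Y$ of the parent, with $\bar\Sigma_{v'}$, and with the operator $\hat E_{v'}$ of Lemma 3.3.
4. For each row $i\in R_v$, with leaf $v'$, record $\tilde x_i=\bar x_i$, $\tilde s_i=\bar s_i$, $\tilde\eta_i=\eta_i$ and $\tilde q_i^2=M_{v'}+(X_{v'}\bar Y_{v'}X_{v'}^T)_{ii}$. Recompute (12) and reset all clocks in the subtree.

Step 4 is also performed at the root initially. We stop as soon as $\sum_{l,i}\cosh(\beta\tilde r_{l,i})\le8W$, and then compute $(x,s)$ exactly. Velocities are constant between refreshes, so a priority queue gives the next refresh time.

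Program (6) is solved in three stages. Every modification below is followed by a centering.

- *Stage 1, frozen mode.* Start with $\eta=0$ and $x=s=q$, so that $r=0$. Move $s$ to $s^\circ$, multiplying its entries by factors in $[e^{-\rho},e^\rho]$.
- *Stage 2, free mode.* Let $x_*=e^{-2}/((M+1)\Lambda^2)$. Multiply $x$ by $e^{-\rho}$ repeatedly until $\|G^Tx\|_\infty\le\rho x_*/2$. Put $\mu=\rho x_*/(2\Lambda)$. Then obtain $G^Tx=\mu c$ by increasing $x$, by at most $\rho x_*$, on one bound row of each variable.
- *Stage 3, free mode.* Multiply $x$ and $\mu$ by $e^\rho$ repeatedly until $\mu\ge2W/\varepsilon$. Return $\xi$.

## 3 Convergence Analysis

For positive definite matrices, $Z\approx_\theta Z'$ means $e^{-\theta}Z'\preceq Z\preceq e^\theta Z'$. The *relative speed* of a path $Z(t)$ is $\|Z^{-1/2}\dot ZZ^{-1/2}\|_F$, and its integral is the *relative length*. By [3, Chapter 6], the logarithms of the eigenvalues of $Z(t_0)^{-1}Z(t_1)$ have Euclidean norm at most the relative length between $t_0$ and $t_1$.

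**Lemma 3.1.** *Along a differentiable path $\eta(t)$, put $\ell_v=\|(q\dot\eta)_{R_v}\|/\sqrt{M_v}$. Then $\|\dot q\|\le\|q\dot\eta\|$. The relative speed of $\Sigma_v$ is at most $2\ell_v$, and that of $Y_v$ is at most $6\sum_{a\ge v}\ell_a$.*

*Proof.* Let $\Delta=\operatorname{diag}(\dot\eta)$. We have $\Pi_v=P-P'$, where $P$ projects onto the column space of the rows $R_v$ of $H$, and $P'$ projects onto the span of the columns interior to the children.

Both spaces are images of fixed spaces under $\operatorname{diag}(e^\eta)$. Thus $\dot P=(I-P)\Delta P+P\Delta(I-P)$, and likewise for $P'$. Subtracting gives
$$\dot\Pi_v=O_v\Delta\Pi_v+\Pi_v\Delta O_v,\qquad O_v=I-P-P',\quad\|O_v\|\le1.$$
With $\mathbf e_i$ the coordinate vectors, $\dot\tau_i=2\sum_vM_v\langle\Pi_v\Delta O_v\mathbf e_i,\Pi_v\mathbf e_i\rangle$. By Cauchy–Schwarz, $\dot q_i^2\le\sum_vM_v\|\Pi_v\Delta O_v\mathbf e_i\|^2$. Summing over $i$,
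$$\|\dot q\|^2\le\sum_vM_v\|\Pi_v\Delta\|_F^2\le\|q\dot\eta\|^2.$$

We now drop the index $v$ on matrices. The minimizing property of $X$ gives $\dot\Sigma=2X^T\Delta X$. So the relative speed of $\Sigma$ is $2\|\Pi\Delta\Pi\|_F\le2\ell_v$.

Let $T$ be the inverse of $\Sigma_{F_v^\circ}$, padded by zeros. Then $0\preceq T\preceq\Sigma^{-1}$ and $\dot E=-T\dot\Sigma E$. With $Y'=(Y_{v^+})_{\partial v}$,
$$\dot Y=-T\dot\Sigma EY'E^T-EY'E^T\dot\Sigma T-M_v\Sigma^{-1}\dot\Sigma\Sigma^{-1}+E\dot Y'E^T.$$
Conjugate this by $Y^{-1/2}$, and use $Y\succeq M_v\Sigma^{-1}$ and $Y\succeq EY'E^T$. By (10), each of the first two terms has Frobenius norm at most
$$M_v^{-1/2}\|\Sigma^{-1/2}\dot\Sigma Y^{1/2}\|_F\le2M_v^{-1/2}\|\Delta XY^{1/2}\|_F\le2\ell_v.$$
The third has norm at most $2\ell_v$, and the fourth at most the relative speed of $Y_{v^+}$. Induction from the root completes the proof. □

Whenever $\|\gamma\eta\|_\infty\le1$, Assumption (L) places the eigenvalues of $\Sigma_v$ in $[e^{-O(L)},e^{O(L)}]$. The same holds for $Y_v$, because $M_v\Sigma_v^{-1}\preceq Y_v\preceq W\Sigma_v^{-1}$ by (9) and (10).

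**Lemma 3.2.** *Let $Z_0,Z_1,\dots$ be positive definite matrices of order $n'\le d$ with eigenvalues in $[e^{-O(L)},e^{O(L)}]$. Suppose that consecutive ones are joined by paths of relative length at most $1$, and that $Z_0$ and its inverse are known. At step $j$, suppose that for any chosen $k\le n'$ a symmetric target $\hat Z_j\approx_{O(\delta)}Z_j$ can be applied to $k$ vectors in $T\sqrt k$ operations, where $T\ge n'^2$.*

*Then we can maintain $\bar Z_j\approx_{O(\delta)}Z_j$ at amortized cost $O(Td^\kappa L/\delta)$ per step. We can also maintain its inverse, the inverse of a fixed principal block, and the corresponding Schur complement. For any prescribed constant $C'$, each step fails with probability at most $e^{-C'L}$, even if the sequence depends on earlier random choices.*

*Proof.* Let $\ell_*=\lceil1/\kappa\rceil$ and $B=\lceil d^{1/\ell_*}\rceil+1$. At step $j$, let $B^\ell$ be the largest power of $B$ dividing $j$, and put
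$$k=\min\{n',\lceil B^{2\ell+2}/\delta^2\rceil\}.$$
If $k=n'$, take $\bar Z_j=\hat Z_j$. Otherwise let $j'$ be the last multiple of $B^{\ell+1}$ before $j$, and put $\bar Z=\bar Z_{j'}$. We correct $\bar Z$ by a matrix of rank at most $k$.

Suppose that $\bar Z\approx_\theta Z_{j'}$ and $\hat Z_j\approx_\theta Z_j$, where $\delta\le\theta=O(\delta)$. The relative length from $Z_{j'}$ to $Z_j$ is below $B^{\ell+1}$. So all but $k$ eigenvalues of $Z_{j'}^{-1}Z_j$ lie in $[e^{-\delta},e^\delta]$. By the Courant–Fischer theorem, $\Xi=\bar Z^{-1}\hat Z_j-I$ has at most $k$ eigenvalues of modulus greater than $6\theta$.

We work in the $\bar Z$ inner product, in which $\Xi$ is self-adjoint. Draw a fresh standard Gaussian $n'\times k$ matrix $\Theta$. Let $P$ be the orthogonal projection onto the range of $\Xi^p\Theta$, where $p$ is a large multiple of $L$, and set
$$\bar Z_j=\bar Z(I+P\Xi P).$$

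In an orthonormal eigenbasis of $\Xi$, split $\Theta$ into the block $\Theta_1$ for the $k$ eigenvalues of largest modulus and the remainder $\Theta_2$. The change of basis has condition number $e^{O(L)}$. A standard Gaussian $k\times k$ matrix has least singular value below $t$ with probability $O(t\sqrt k)$ [14]. Hence $\|\Theta_2\Theta_1^{-1}\|\le e^{O(L)}$ with the required probability.

Let $\mathcal V$ be the span of the eigenvectors whose eigenvalues have modulus at least $12\theta$. For $y\in\mathcal V$, the vector $\Xi^p\Theta\Theta_1^{-1}\Xi^{-p}y$ lies in the range of $P$ and differs from $y$ by at most $2^{-p}e^{O(L)}\|y\|$. Consequently, up to an error of norm $2^{-p}e^{O(L)}$, the operator $\Xi-P\Xi P$ vanishes on $\mathcal V$ and has norm at most $24\theta$ on $\mathcal V^\perp$.

Now $I+\Xi$ is at least $e^{-O(L)}$ on $\mathcal V$ and at least $1/2$ on $\mathcal V^\perp$. Therefore $\bar Z_j\approx_{O(\theta)}\hat Z_j$. The chain $j,j',j'',\dots$ reaches $0$ or a step with $k=n'$ within $\ell_*$ links, so the error remains $O(\delta)$.

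A product of an $n'\times n'$ and an $n'\times k$ matrix costs $O(n'^2\sqrt k)$. The inverses follow from the Woodbury formula. So does the Schur complement, which is the inverse of a block of the inverse. A step therefore costs $O(LT\sqrt k)$.

For $\ell<\ell_*$, at most a fraction $B^{-\ell}$ of the steps have exponent $\ell$, and $\sqrt k=O(B^{\ell+1}/\delta)$. The other steps form at most a fraction $B^{-\ell_*}$ and have $\sqrt k\le B^{\ell_*}$. Summing proves the cost bound. □

**Lemma 3.3.** *Suppose that $\|\gamma\eta\|_\infty\le1$ and $\bar\Sigma_{v'}\approx_{O(\delta)}\Sigma_{v'}$ for all $v'\le v$.*

*(a) In $O(M_v)$ operations we can halve the difference between $\mathcal E(\bar\xi)$ and its minimum over the variables $I_v$.*

*(b) Given $k\le d_v$ and a constant $C'$, there is a linear map $\hat E_v$ with $\|\hat E_v-E_v\|\le e^{-C'L}$ such that $\hat E_v$ and $\hat E_v^T$ can be applied to $k$ vectors in $O(LM_v\sqrt k)$ operations.*

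*Proof.* Let $\mathcal U=\{v'\le v:d_{v'}\ge k\}$, with $k=1$ for (a). Eliminate the subtrees outside $\mathcal U$ exactly by (7), at cost $O(M_v\sqrt k)$. This reduces $\|(H\xi)_{R_v}\|^2$ to a quadratic form $\mathcal Q=\sum_{a\in\mathcal U}\mathcal Q_a$, where $\mathcal Q_a$ is a form on $F_a$ and
$$\Sigma_a=\mathcal Q_a+\sum_{a'\in\mathcal U,\ a'^+=a}\Sigma^\partial_{a'}.$$

Let $\bar E_a$ be the least-norm extension for $\bar\Sigma_a$, and define
$$\bar{\mathcal Q}(\xi)=\sum_{a\in\mathcal U}\|\xi_{F_a}-\bar E_a\xi_{\partial a}\|^2_{\bar\Sigma_a}+\|\xi_{\partial v}\|^2_{\bar\Sigma_v^\partial}.$$
The last term and the summand $a=v$ add up to $\|\xi_{F_v}\|^2_{\bar\Sigma_v}$. Up to a factor $e^{O(\delta)}$, this is $\mathcal Q_v$ plus the terms $\|\xi_{\partial a}\|^2_{\bar\Sigma^\partial_a}$ of the children in $\mathcal U$. Induction on the height gives $\bar{\mathcal Q}\approx_{O(\delta)}\mathcal Q$.

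On vectors with $\xi_{\partial v}=0$, the form $\bar{\mathcal Q}$ is block diagonal after a block unit triangular change of variables. Its blocks are $(\bar\Sigma_a)_{F_a^\circ}$, whose inverses are stored. So its inverse can be applied by one upward and one downward sweep, at cost $O(M_v\sqrt k)$ for $k$ vectors. Applying $\mathcal Q$ costs no more.

Richardson iteration preconditioned by $\bar{\mathcal Q}$ contracts the error in the $\mathcal Q$-norm by $O(\delta)$. This proves (a).

For (b), $E_vy$ is the restriction to $F_v$ of the minimizer of $\mathcal Q$ subject to $\xi_{\partial v}=y$. Take a fixed number $O(L)$ of iterations, starting from zero. The result is linear in $y$, and its transpose is the same sequence of products in reverse order. □

We now study one call of the centering procedure. We assume that no use of Lemma 3.2 fails, and that the states reachable in this call satisfy
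$$\|r\|_\infty\le1\ \Longrightarrow\ \|\gamma\eta\|_\infty\le1. \tag{13}$$
Condition (13) will be verified in Theorem 3.6.

Let $\xi^v$ minimize $\mathcal E$ over $I_v$, with the other variables taken from $\bar\xi$, and put $y_v=H(\xi^v-\bar\xi)$. In frozen mode put $y_v=0$. Then $y_{\rm root}=\hat s-\bar s=\bar x-\hat x$. Consider the conditions
$$\|r\|_\infty\le4\rho,\qquad \|y_v\|\le\sqrt{M_v}\ \text{ for all }v,\qquad \tfrac12\le\tilde q/q\le2. \tag{14}$$
They hold initially. Together with (11) and (13), they make $\hat x$, $\hat s$ and $w$ comparable to $q$ entrywise.

**Lemma 3.4.** *As long as (14) holds, $\|y_v\|=O(\delta\sqrt{M_v})$ for all $v$. The estimates $\tilde x,\tilde s,\tilde q$ have relative error $O(\delta)$, and $\|\tilde\eta-\eta\|_\infty\le\delta$.*

*Proof.* Between two refreshes of $v$, no clock at or above $v$ is reset, so each of these clocks advances by at most $\delta$. By Lemma 3.1, the matrices $\Sigma_v$ and $Y_v$ travel relative length $O(\delta)$ in this interval.

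Lemma 3.2 and induction from the leaves now give $\bar\Sigma_v\approx_{O(\delta)}\Sigma_v$ at each refresh of $v$. Induction from the root, with Lemma 3.3(b), gives $\bar Y_v\approx_{O(\delta)}Y_v$. In the second induction, the stored matrix of the parent is accurate to $O(\delta)$ even if the parent is not being refreshed, by the length bound just proved. Constants grow at each level, but $h$ is fixed.

The vector $y_v$ is the orthogonal projection of $y_{\rm root}$ onto the span of the columns $I_v$ of $H$. Hence $y_v-\sum_{v'^+=v}y_{v'}$ lies in the range of $\Pi_v$ and has norm at most $\|y_v\|$. Telescoping and using (8),
$$|(y_v)_i|\le\sum_{a\le v,\ i\in R_a}\sqrt{(\Pi_a)_{ii}}\,\|y_a\|\le(h+1)\,q_i\max_a\frac{\|y_a\|}{\sqrt{M_a}}. \tag{15}$$
In particular, $y_v$ and $\bar s$ are $O(q)$ entrywise.

We have $\frac12\|y_v\|^2=\mathcal E(\bar\xi)-\mathcal E(\xi^v)$. Between refreshes $\bar\xi$ is constant, and the minimizing property of $\xi^v$ gives
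$$\frac d{dt}\,\frac{\|y_v\|^2}2=-\big\langle y_v,\ (2\bar s-2w+y_v)\dot\eta-2\dot w\big\rangle=O\big(\|y_v\|\,\|\sigma_{R_v}\|\big).$$
Thus $\|y_v\|/\sqrt{M_v}$ grows at most a constant times as fast as the clock of $v$.

A refresh at $a$ affects the errors in three ways:

- For $v\le a$, it leaves $\|y_v\|\le\|y_a\|\le\delta$.
- For $v>a$, it leaves $\xi^v$ unchanged and decreases $\mathcal E(\bar\xi)$, so $\|y_v\|$ does not increase.
- For all other $v$, it leaves $y_v$ unchanged.

This proves $\|y_v\|=O(\delta\sqrt{M_v})$. By (15), $\bar x$ and $\bar s$ then approximate $\hat x$ and $\hat s$ with relative error $O(\delta)$.

Finally, let $i$ belong to the leaf $v$. Since the last refresh of $v$, the entries of $\bar\xi$ on $F_v$ have not changed. Also $w_i$ has moved by at most $\delta\sqrt{M_v}\le\delta q_i$, and $\eta_i$ by at most $\delta\sqrt{M_v}/\tilde q_i\le\delta$. The matrix $Y_v$ has changed by a factor $e^{O(\delta)}$. The claims about the estimates follow, using (10) for $\tilde q$. □

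**Lemma 3.5.** *Under (13), centering terminates with $\|r\|_\infty\le\rho$ and uses $O(Md^{1/2+\kappa}L^{O(1)})$ operations.*

*Proof.* Put $\Phi=\sum_{l,i}\cosh(\beta r_{l,i})$, $g_l=\sinh(\beta r_l)/q$ and $g=(g_1,g_2)$. Assume (14) for the moment.

By Lemma 3.4, the sum in the stopping test is within a factor $2$ of $\Phi$. So $\Phi\ge4W$ until the procedure stops. Since $\Phi-2m\le\sqrt{2W}\,\|g\|$, it follows that
$$\|g\|\ge\frac{\Phi}{2\sqrt{2W}}\ge\sqrt{2m}. \tag{16}$$

Write $e^{-\eta}\dot x=\zeta+\zeta'$ and $e^\eta\dot s=\zeta-\zeta'$. Then $\zeta=\dot w+\frac12(\hat x-\hat s)\dot\eta$, and $\dot x^T\dot s=0$ gives $\|\zeta'\|=\|\zeta\|$. Define
$$U_\pm=q\Big(\frac{g_1}{\hat x}\pm\frac{g_2}{\hat s}\Big),\qquad g_\pm=g_1\pm g_2.$$
Differentiating (11),
$$\dot\Phi/\beta=\langle U_+,\zeta\rangle+\langle U_-,\zeta'\rangle-\langle g_+,\dot q\rangle-(1+\gamma)\langle g_-,q\dot\eta\rangle.$$

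Lemma 3.4 gives $|\tilde g_l-g_l|=O(\beta\delta)(|g_l|+1)$ entrywise. By (12) and (16), we therefore have $\zeta=-U_+$ and $q\dot\eta=g_-$, up to errors of norm $O(\beta\delta)\|g\|$. Moreover, $\|\sigma\|=O(\|g\|)$. Using $\|\dot q\|\le\|q\dot\eta\|$ from Lemma 3.1,
$$\dot\Phi/\beta\le-\|U_+\|^2+\|U_+\|\|U_-\|+\|g_+\|\|g_-\|-(1+\gamma)\|g_-\|^2+O(\beta\delta)\|g\|^2.$$

The first two terms are at most $-\frac12(\|U_+\|^2-\|U_-\|^2)$. Since $q^2/(\hat x\hat s)=e^{-r_1-r_2}$,
$$\|U_+\|^2-\|U_-\|^2=\|g_+\|^2-\|g_-\|^2+O(\rho)\|g\|^2.$$
Substitution gives
$$\dot\Phi/\beta\le-\tfrac12\big(\|g_+\|-\|g_-\|\big)^2-\gamma\|g_-\|^2+O(\rho+\beta\delta)\|g\|^2\le-\tfrac\gamma2\|g\|^2. \tag{17}$$
The last step uses $2\|g\|^2=\|g_+\|^2+\|g_-\|^2\le3\|g_-\|^2+2(\|g_+\|-\|g_-\|)^2$ and the choice of $C_1,C_2$.

Initially $\Phi\le2W(32W)^2$, so (17) keeps $\|r\|_\infty\le3\rho$. Together with Lemma 3.4, this strictly improves all three conditions in (14), also across refreshes. By continuity, (14) never fails. At termination $\Phi\le16W$, which gives $\|r\|_\infty\le\rho$.

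By (16) and (17), $\log\Phi$ decreases at a rate of at least a constant times $\beta\gamma\|\sigma\|/\sqrt W$. Its initial value is at most $3\beta\rho$. Hence
$$\int\|\sigma\|\,dt=O(\sqrt W).$$

Let $n_v$ be the number of refreshes triggered by the clock of $v$. Each row lies below at most $h+1$ nodes, so Cauchy–Schwarz gives
$$\sum_vn_vM_v\le\frac1\delta\int\sum_v\sqrt{M_v}\,\|\sigma_{R_v}\|\,dt\le\frac{(h+1)\sqrt M}\delta\int\|\sigma\|\,dt=O\Big(\frac{M\sqrt d}\delta\Big). \tag{18}$$
The number of refreshes is thus finite. Before termination, (16) and (17) force $\sigma\ne0$, so another refresh is always due. Hence the procedure terminates.

Lemma 3.2 applies at a node $v'$ with $T=O(LM_{v'})$, and $\sum_{v'\le v}M_{v'}\le(h+1)M_v$. Step 2 of a refresh needs $O(L)$ uses of Lemma 3.3(a). Only the clocks in the subtree of $v$ and at its ancestors change their rates. So a refresh at $v$ has amortized cost $O(M_vd^\kappa L^{O(1)})$.

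Since $1/\delta=O(L^3)$, the total cost follows from (18). Initialization and the final solve add $O(M\sqrt d)$. □

**Theorem 3.6.** *Fix $h$ and $\kappa>0$. Let (6) be given with a dissection of height at most $h$ satisfying (L). With probability at least $1-e^{-L}$, the algorithm of Section 2.3 returns a feasible point within $\varepsilon$ of the optimal value in*
$$O\big(M\,d^{1/2+\kappa}L^C\big)$$
*operations, where $C$ is an absolute constant.*

*Proof.* We first verify (13). If $\|r\|_\infty\le1$, then (11) gives
$$|\eta_i|\le1+\log q_i+|\log s_i|,\qquad e^{-2}\le x_is_i/\tau_i\le e^2.$$
It suffices to show $|\log s_i|=O(L)$ with a constant independent of $C_0$. This is clear in Stage 1, and at its end $x_i\le e^2W\Lambda$.

In Stages 2 and 3 we have $\|G^Tx\|\le e^{O(L)}$. The bound rows give $s_i\le(M+1)\Lambda^2$, and hence $x_i\ge x_*$. Moreover,
$$x^Ts^\circ=x^Ts+(G^Tx)^T(\xi^\circ-\xi)\le e^{O(L)}.$$
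So $x_i\le e^{O(L)}$, and therefore $s_i\ge e^{-O(L)}$. This proves (13) for large $C_0$.

Each modification in the three stages changes $r$ by at most $\rho$ in the maximum norm. For the change of cost vector in Stage 2, this follows from $x_i\ge x_*$. Lemma 3.5 therefore applies to every centering, and there are $O(L/\rho)=O(L^2)$ of them. A union bound covers all uses of Lemma 3.2.

At the end, $G^Tx=\mu c$. For an optimal point $\xi^*$ with slack $s^*\ge0$,
$$\mu c^T(\xi-\xi^*)=x^T(s-s^*)\le x^Ts\le2W\le\mu\varepsilon.\qquad\square$$

**Remark 3.7.** Consider a program on a square or cubic grid of $N$ cells, with boundedly many variables and rows per cell, each row involving only neighboring cells. Suppose that bounds on the variables and an interior point are given as in (L). Dissect the grid into subsquares or subcubes, with a large fixed height. Up to arbitrarily small powers of $N$, the pair $(M,d)$ is $(N,N^{1/2})$ in the plane and $(N^{4/3},N^{2/3})$ in space. Theorem 3.6 then gives the exponents $5/4$ and $5/3$. The corresponding exponents in [12], which treats the standard form, are $3/2$ and $11/6$.

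## 4 Complexity Results

We now return to (1) and (2). We first check Assumption (W).

**Lemma 4.1.** *The periodic tensor product Haar and Daubechies 7-9 transforms with $J$ levels satisfy (W).*

*Proof.* The support conditions hold for any finite filters. The vectors in one subband are translates of each other, so $O(J)$ inverse transforms produce all of them. For Haar, the norm bounds are immediate.

The low-pass symbols of the 7-9 pair [8] are $\cos^4(\omega/2)$ times a polynomial in $y=\sin^2(\omega/2)$. This polynomial is $1+2.92\ldots y$ for synthesis and $1+1.07\ldots y+6.84\ldots y^2$ for analysis. On $[0,1]$ these are bounded by $2^2$ and $2^{3.2}$, respectively.

A one-dimensional vector of level $j$ has a symbol equal to $2^{j/2}$ times a bounded factor times the product of the low-pass symbols at $2^l\omega$, for $0\le l\le j-2$. For $|\omega|\le\pi$, the cosine factors contribute $O((1+2^j|\omega|)^{-4})$. The polynomial factors with $2^l|\omega|\le1$ have a bounded product, and there are at most $\log_2(1+2^j|\omega|)+1$ others. The symbol is therefore
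$$O\big(2^{j/2}(1+2^j|\omega|)^{-a}\big),$$
with $a=2$ for synthesis and $a=0.8$ for analysis.

By Parseval's identity on $\mathbb Z/n\mathbb Z$, all these vectors have norm $O(1)$, and the differences of the synthesis vectors have norm $O(2^{-j})$. Taking tensor products gives $\|\tilde\psi_\lambda\|=O(1)$ and $\|D\psi_\lambda\|=O(2^{-j})$. The support of $D\psi_\lambda$ has $O(4^j)$ pixels, so $TV(\psi_\lambda)=O(1)$. □

For $\lambda\neq0$, the vector $\tilde\psi_\lambda$ is orthogonal to $\psi_0$, so it has zero sum. The planar Sobolev–Poincaré inequality, applied to the piecewise constant extension of $u$, gives
$$|(Au)_\lambda|\le\Gamma\,\|u-\operatorname{mean}_{Q_\lambda}u\|_{\ell^2(Q_\lambda)}=O\Big(\sum_{i\in Q_\lambda}\|D_iu\|\Big).$$
Summing over $\lambda$, we obtain a constant $C_3$ such that
$$\sum_{\lambda\ne0}|(Au)_\lambda|\le C_3J\,TV(u). \tag{19}$$

**Lemma 4.2.** *Let $z^*$ be an optimal coefficient vector for either model, with value $\mathrm{OPT}$. Fixing coefficients in $z^*$ as in Section 2.1 increases the objective by $O(J/K)\,\mathrm{OPT}$ in expectation. There is no increase if $K=n$.*

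*Proof.* The value $z^0_0$ is optimal because $\psi_0$ is constant. We claim that each cut index costs at most $3\Gamma\alpha|z^*_\lambda|$. For a lost index this follows from $TV(\psi_\lambda)\le\Gamma$. Received indices do not change in Model II.

In Model I, suppose first that $|f_\lambda|<2\Gamma\alpha$. Setting $z_\lambda=0$ raises the TV term by at most $\Gamma\alpha|z_\lambda^*|$, and the data term by at most $|f_\lambda z^*_\lambda|\le2\Gamma\alpha|z^*_\lambda|$.

Suppose next that $|f_\lambda|\ge2\Gamma\alpha$. Optimality in the coordinate $\lambda$ gives
$$|z^*_\lambda-f_\lambda|\le\Gamma\alpha, \tag{20}$$
and so $|z^*_\lambda-f_\lambda|\le|z_\lambda^*|$. Setting $z_\lambda=f_\lambda$ does not raise the data term, and it raises the TV term by at most $\Gamma\alpha|z_\lambda^*|$. This proves the claim.

An index is cut with probability at most $2\Gamma/K$, and no index is cut if $K=n$. The result follows from (19). □

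**Theorem 4.3.** *Fix $\kappa>0$ and assume (W). For every $S$, $f$, $\alpha>0$ and $0<\varepsilon\le1$, a randomized algorithm finds, with probability at least $1-1/N$, an image whose objective value in Model I, respectively Model II, is at most $(1+\varepsilon)\,\mathrm{OPT}$. It uses*
$$O\big(N^{1+\kappa}\min\{\varepsilon^{-1/2},N^{1/4}\}\log^C(N/\varepsilon)\big)$$
*operations, where $C$ is an absolute constant. In Model II, the constraint $SAu=f$ holds exactly.*

*Proof.* It suffices to achieve the factor $1+O(\varepsilon)$. In this proof, $L=\log(N/\varepsilon)$.

*Normalization.* Let $f_{\max}$ be the largest $|f_\lambda|$ over received $\lambda\ne0$. If there is no such index, or if $f_{\max}=0$, then $z^0$ is optimal.

In Model II, scale so that $f_{\max}=1$. Then (19) and (W) give $1/(C_3J)\le\mathrm{OPT}\le\Gamma N$.

In Model I, scale so that $\alpha=1$. By (19),
$$\mathrm{OPT}\ge\min\{f_{\max}/(2C_3J),\ f_{\max}^2/8\}.$$
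If $f_{\max}\le1/(C_3J)$, then (19) shows that it is optimal to set $z_\lambda=0$ for all $\lambda\neq0$. If $f_{\max}\ge NJ/\varepsilon$, we solve Model II instead. Indeed, (20) holds for every received index, so the two optimal values differ by at most $\Gamma^2N=O(\varepsilon)\,\mathrm{OPT}$.

In all remaining cases, $\mathrm{OPT}$, its reciprocal, $f_{\max}$ and, by (19), the coefficients $z^*_\lambda$ with $\lambda\ne0$ are at most $e^{O(L)}$.

*The linear program.* Let $K$ be the smaller of $n$ and the least power of two exceeding $J/\varepsilon$. By Lemma 4.2 and Markov's inequality, with probability at least $1/2$ the modified vector $z^*$ has objective at most $(1+O(\varepsilon))\,\mathrm{OPT}$.

By (4), this vector extends to a feasible point with $t_i=(1+\theta_{l_0})\|D_iu\|$ and $t_\lambda=\frac12(z_\lambda-f_\lambda)^2+\varepsilon'$, provided that $\theta_{l_0}(t_\lambda+\frac12)^2\le\varepsilon'$. Taking $\varepsilon'=e^{-O(L)}$ and $l_0=O(L)$ makes the additional loss at most $\varepsilon\,\mathrm{OPT}$.

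Conversely, the objective of any feasible point, plus the constant data terms of the fixed coefficients, bounds the objective of its image from above.

To obtain an interior point, take $z_\lambda=f_\lambda$ and $t_\lambda=\frac12$ for free received indices, and $z_\lambda=0$ for free lost ones. Let every auxiliary variable exceed its lower bound by $1/(4l_0+8)$. Then $\varphi_{l_0}+\chi_{l_0}\le\sqrt2/4$ in (5), so the last inequality of that system also has slack. Take the $t_i$ large enough. This point and the feasible point above lie well inside a box with $\Lambda=e^{O(L)}$.

*The dissection.* Put $n_0=2^{\lceil J/h\rceil}$. The nodes are the cells of sides $n,\ n/n_0,\ n/n_0^2,\dots$, ending with the pixels. Assign to each pixel its system $\mathcal P$, and assign each system (5) to a pixel of $Q_\lambda$. Add the bound rows required by (L). A leaf then has $O(L^2)$ rows and variables, and $z_\lambda$ occurs only at pixels of $Q_\lambda$.

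Let $v$ be a cell of side $l<n$. Its boundary variables are free coefficients whose squares meet both $v$ and its complement. Such a coefficient has $2^j>l/K$, since otherwise it would be cut.

By (W), only $O(1)$ squares of level $j$ meet a given square of side $2^j$. Hence $O(1+l/2^j)$ of them cross the border of $v$. Summing over $j$,
$$|\partial v|=O(\min\{l,K\}+J).$$
A node has at most $n_0^2$ children, so we may take $d_v$ to be a constant times $n_0^2(\min\{l,K\}+L^2)$ at every node. There are $N/l^2$ cells of side $l$. Therefore
$$M=O(n_0^4NL^4),\qquad d=O\big(n_0^2(K+L^2)\big).$$

Apply Theorem 3.6 with additive accuracy $e^{-O(L)}\le\varepsilon\,\mathrm{OPT}$. We have $n_0\le2N^{1/(2h)}$ and $K\le\sqrt N$. With $h$ large and the parameter $\kappa$ of Theorem 3.6 small, the cost is $O(N^{1+\kappa}\sqrt K\,L^{O(1)})$. Since $K=O(\min\{J/\varepsilon,\sqrt N\})$, this is the stated bound.

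Finally, repeat with $O(\log N)$ independent shifts, abandoning any run that exceeds the time bound, and keep the image with the least objective. Received coefficients are never changed in Model II, so its output is exactly feasible. □

## 5 Conclusion

Under Assumption (W), both TV wavelet inpainting models can be solved for every loss pattern in almost linear time with $\varepsilon^{-1/2}$ dependence on the relative accuracy. They can also be solved in $N^{5/4+\kappa}$ time with polylogarithmic dependence on the accuracy. The interior point method behind these bounds applies to any linear program with a dissection of bounded height satisfying (L).

These are asymptotic operation counts. The constants and the powers of the logarithm are large, and we have not analyzed rounding errors or run experiments. The exponent $5/4$ also remains above the exponent $\omega_0/2<1.19$ for a single linear system on the grid, where $\omega_0$ is the exponent of matrix multiplication. Closing this gap is part of the open problem stated in [12], and we do not settle it.
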